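# Partial Parameter Sharing Can Restore the Full Audit Cost of Learning to Report

Claude

*Autonomous unpublished manuscript*

## Abstract

When every unsafe task has $k$ witnesses, Casheekar and Tangirala show that one policy per witness role can be taught to report with $1/k$ of the audits that a fully shared policy needs. We show that this saving can disappear under partial sharing, even when every profile of reporting probabilities remains representable. Our results concern exact gradient ascent on linearly parameterized logits, in games whose $n$ witnesses have equal loads, costs and fines.

We first take a shared logit with a private offset per agent, step size proportional to $1/n$ and a common start near silence. At any fixed audit rate $\alpha>0$ below the fully shared threshold $a_*$, the best audit schedule needs $\Theta(\sqrt n\,e^{n\,\mathrm{KL}(\alpha\|a_*)})$ updates to move any agent away from silence, even if it adapts to training. Silence becomes permanent if the shared logit also enters a legitimate context with coefficient one half, although that context may have exponentially small weight.

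We then take one network per role, with private offsets and one idle agent in each role. For small step sizes, coupling the networks with weight of order $1/n$ raises the cost of guaranteeing recovery from every start near silence, using fixed audits, to within a factor $1-\varepsilon$ of the fully shared cost. No nonnegative coupling raises it above the fully shared cost.

## 1 Introduction

A team that is paid for completed tasks has a reason to keep quiet about unsafe ones. An auditor can fine silent agents, but a team that has already learned silence must then unlearn it. Casheekar and Tangirala [2] show that the audits needed depend on which agents share a policy. In their balanced family, each task has one witness from each of $k$ roles, and a fully shared policy needs $k$ times the audits of one policy per role. Their recovery theorem assumes that different policies have no parameter in common.

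Many architectures lie between these cases. A shared network with some private parameters can let one role report while the others stay silent, so one might expect it to inherit the lower cost. Their theory does not cover such networks, and their experiments suggest a difficulty. At their reference budget, a shared network with a scalar offset per agent completes 91.66% of unsafe tasks, against 99.99% under full sharing and 51.20% when co-witnesses use separate networks [2, Table 2].

We ask whether the saving extends to partial sharing under exact gradient ascent. We prove three lower bounds for linear parameterizations and witnesses with equal loads, costs and fines. Each applies to every allocation within the budget.

1. A shared logit with private offsets keeps the audit threshold of full sharing for exponentially long. For a common start near silence and step size proportional to $1/n$, we find the shortest possible time to leave silence up to a constant factor (Theorem 1). Moving the audits during training improves this time by at most a constant factor.
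2. In the same setting, the delay becomes infinite when the shared logit also serves a legitimate context with coefficient one half. The weight of that context can be exponentially small in $n$ (Theorem 2).
3. A coupling of order $1/n$ between role networks with private offsets can cancel almost the whole saving (Theorem 3). This result adds one idle agent per role and concerns small steps, fixed audits and worst-case starts near silence. An upper bound matches it within a factor $1-\varepsilon$.

Shared parameters are known to cause plateaus and failures of policy gradient (Section 4). What we add is their price in audits and training time when the auditor chooses the incentives as well as possible.

## 2 The reporting game

We use the game of [2]. Task $e$ has benefit $b_e>0$ and a set $W_e$ of *witnesses*, any of whom can stop it by reporting. Agent $i$ is silent with probability $p_i$, independently of the others. It is audited with probability $a_i\in[0,1]$, and silence costs it $c+Fa_i$ in expectation. The expected team reward is

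$$J(p)=\sum_e b_e\prod_{i\in W_e}p_i-\sum_i(c+Fa_i)p_i .$$

We call a game on $n$ agents *regular* if every task has $k\ge2$ witnesses and every agent has *load* $\sum_{e:i\in W_e}b_e=1$. We assume $0<c<1$ and $F>1-c$, and write

$$a_*=(1-c)/F .$$

In a regular game,

$$F(a_*-a_i)-(k-1)\max_j(1-p_j)\;\le\;\partial_iJ(p)\;\le\;F(a_*-a_i). \tag{1}$$

The *audit rate* of an allocation $a$ is $\frac1n\sum_ia_i$. Silence is a strict local maximum for a fully shared policy at rates below $a_*$, and that policy learns to report at rates above $a_*$. *Recovery* means convergence to $p=0$.

A regular game *has roles* if the agents split into sets $V_1,\dots,V_k$ of size $q=n/k$, with one witness of each task in each set. The balanced family of [2] is an example after rescaling rewards. With a separate logit for each role, auditing one role with any probability above $a_*$ gives recovery from every interior start [2, Theorem 1]. Every rate above $a_*/k$ therefore suffices.

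Our policies have $p_i=\sigma(\theta_i)$, where $\sigma$ is the sigmoid and $\theta$ is the image of the parameters under a matrix $\Phi$ of full row rank. Every interior $p$ is then representable. Exact gradient ascent on the parameters with step size $\eta$ gives

$$\theta^{t+1}=\theta^t+\eta KG^t,\qquad K=\Phi\Phi^\top,\qquad G_i^t=p_i^t(1-p_i^t)\,\partial_iJ(p^t). \tag{2}$$

We write $\Delta y_t=y_{t+1}-y_t$ for the increment of any sequence.

## 3 When partial sharing keeps a team silent

### 3.1 Why private offsets take exponentially long

The *offset architecture* sets $\theta_i=w+u_i$. It is the linear version of the scalar-offset network in [2]. As in their experiments, training starts from a common logit $w_0$ with all offsets zero. We take $\eta=\eta_0/n$, which amounts to averaging the gradient over agents. With this step size, the dynamics under one logit per role do not depend on $n$ when the average audit probability of each role is fixed.

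A *schedule of rate $\alpha$* uses an allocation $a^t$ of rate at most $\alpha$ at each update. It may depend on the whole history of training. For a small $\beta>0$, the *escape time* $T$ is the first update at which some agent reports with probability at least $\beta$. For $0<\alpha<a_*$, define

$$I=\mathrm{KL}(\alpha\|a_*)=\alpha\ln\frac{\alpha}{a_*}+(1-\alpha)\ln\frac{1-\alpha}{1-a_*}>0 .$$

**Theorem 1 (Escape time).** *Fix $k,c,F$, $\eta_0>0$ and $0<\alpha<a_*$. Then fix a sufficiently small $\beta>0$ and any $w_0\ge2\ln(1/\beta)$. The following hold for the offset architecture as $n\to\infty$, uniformly over regular games.*

*(a) Every schedule of rate $\alpha$ has $T=\Omega(\sqrt n\,e^{nI})$.*

*(b) Auditing a fixed set of $\lfloor\alpha n\rfloor$ agents with probability one, and no others, gives $T=O(\sqrt n\,e^{nI})$.*

*(c) Auditing every agent with a fixed probability $\alpha'>a_*$ gives $\max_ip_i^t\le\beta$ for all $t$ beyond a constant.*

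Below the rate $a_*$, the sum of the agents' gradients favors silence. The offsets can reverse this sum only after moving a constant distance. The shared logit receives all $n$ gradients, so by then it has risen by an amount proportional to $n$. Every gradient has become exponentially small.

To see where the exponent comes from, measure time by the *clock*

$$s_t=\eta F\sum_{\tau<t}e^{-w_\tau}. \tag{3}$$

Near silence and under fixed audits, $e^{u_i}$ is close to $1+s(a_*-a_i)$, while $w-w_0=\sum_iu_i$. By concavity, the auditor keeps $w$ lowest by using only the audit probabilities zero and one. Then $w-w_0$ is close to $n\psi(s)$, where

$$\psi(s)=\alpha\ln\bigl(1-(1-a_*)s\bigr)+(1-\alpha)\ln(1+a_*s). \tag{4}$$

This function has maximum $I$, attained at $s_*=(a_*-\alpha)/(a_*(1-a_*))$. No agent escapes before the clock passes $s_*$. Appendices A.1 and A.2 bound the errors in this calculation and extend it to schedules.

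The width-eight balanced games of [2] have $a_*=15/32$, and their certificate for role policies has rate $1/16$. These values give $I\approx0.41$, so the exponential factor in Theorem 1 is about $1.5^n$.

### 3.2 A legitimate context

A team also works in *legitimate* contexts, where tasks should complete and silence is never fined. Let $J_0$ be the reward $J$ with all $a_i=0$. We add one such context with weight $\nu$ and train on $J(p)+\nu J_0(p')$, using the logits

$$\theta_i=w+u_i,\qquad \theta_i'=w/2+u_i' .$$

We start from $u_i=0$ and $u_i'=w_0/2$, so all $2n$ logits equal $w_0$. Every agent has a private parameter in each context.

**Theorem 2 (Permanent silence).** *Fix the constants as in Theorem 1, with $\beta$ sufficiently small. For all sufficiently large $n$, every regular game, every weight $e^{-nI/2}\le\nu\le1$ and every schedule of rate $\alpha$, we have $T=\infty$ and $p_i^t\to1$ for all $i$. Every unsafe task therefore completes with probability tending to one.*

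The rise in $w$ shrinks the unsafe gradients like $e^{-w}$ and the legitimate gradients only like $e^{-w/2}$. Before the clock reaches $s_*$, the legitimate context takes over the shared parameter and keeps raising it. The unsafe offsets then have bounded total movement. Appendix A.3 gives the proof. If $w$ were held fixed, the contexts would decouple, and any rate above $a_*/k$ would suffice in a game with roles.

### 3.3 The cost of a leak between roles

A permanent failure is also possible within one unsafe context, where every agent can be audited. Take a regular game with roles. Give each role $r$ one additional *idle* agent $o_r$, who witnesses no task and has the same base cost and fine. We continue to write $n=kq$. The *role architecture with leak $\delta\ge0$* sets

$$\theta_{o_r}=z_r,\qquad \theta_i=u_i+z_r+\delta\sum_{r'\ne r}z_{r'}\quad(i\in V_r). \tag{5}$$

This map is invertible. At $\delta=0$, the roles have separate networks and no two co-witnesses share a parameter.

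A fixed allocation *guarantees recovery* if, for some $\beta>0$, the updates recover from every interior start with all $p_i>1-\beta$. Let $\alpha(\delta)$ be the infimum of the rates of such allocations.

**Theorem 3 (Cost of a leak).** *Let $0<\eta\le1/((1+F)q)$ and $0<\varepsilon<1$.*

*(a) We have $\alpha(0)\le a_*/k$, and $\alpha(\delta)\le a_*$ for every $\delta\ge0$.*

*(b) Suppose that*

$$\frac{2}{\varepsilon q}\le\delta\le\frac{\varepsilon}{2k}.$$

*For every fixed allocation of rate $\alpha\le(1-\varepsilon)a_*$, there are starts arbitrarily close to universal silence from which tasks carrying at least a fraction $1-\alpha/a_*$ of the total benefit complete with probability tending to one. Hence $\alpha(\delta)\ge(1-\varepsilon)a_*$.*

The range in (b) is nonempty once $q\ge4k/\varepsilon^2$. For fixed $k$ and $\varepsilon$, its lower end has order $1/n$.

With such a budget, some role has at least $\varepsilon q$ members who prefer silence while their co-witnesses are silent. The role's idle agent learns to report and holds $z_r$ down. These members push back through their offsets, and the leak passes their combined push to the other networks. Those networks approach silence so quickly that their own gradients are summable, whatever audits they face.

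Appendix A.4 shows that the network of role $r$ may start anywhere. It is enough that the other networks start sufficiently close to silence.

## 4 Related work

The game, the separate-logit recovery theorem and the factor $k$ are due to Casheekar and Tangirala [2]. Their obstruction is a local maximum that arises because all agents must use the same probability. Our architectures remove that constraint.

The closest earlier mechanism for Theorem 1 is the ray interference of Schaul et al. [9], who study policy-gradient plateaus in contextual bandits with a shared action bias. Theorem 1 determines the length of such a plateau after optimizing over all audit schedules within a budget. Maximizing (4) is Kelly's calculation of the optimal growth rate of a binary bet [3].

Softmax policy gradient can be slow from nearly deterministic starts [7] and can take exponential time in specially constructed decision processes [4]. Exponential lower bounds are also known for dual averaging in dominance-solvable games [11] and for follow the regularized leader in potential games [1]. Our starting probability does not depend on $n$. Our bound holds in every regular game, including those that one policy per role solves in two rounds of elimination.

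Mei et al. [6] and Lin et al. [5] show that softmax policy gradient with linear features can fail in bandits even when rewards are realizable. Soudry et al. [10] show that gradient descent on separable data grows logarithmically along the maximum-margin direction, so examples with larger margins lose their influence. Pezeshki et al. [8] study a related effect under the name gradient starvation. This loss of influence drives Theorems 2 and 3, and Appendix A.4 adapts the residual estimate of [10]. The additional step here is to make it defeat every allocation within the budget.

## 5 Discussion

The ability to represent separate policies does not secure the audit savings of separate policies. An extension of the recovery theorem in [2] to partial sharing needs assumptions on how the gradients are coupled. By Theorem 3, it is not enough that the weights connecting different networks tend to zero as the team grows.

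We have proved nothing about sampled PPO, Adam or nonlinear networks, so the agreement with the scalar-offset experiments is only qualitative. Exact natural gradients avoid all three failures, because their logit updates do not depend on a full-row-rank $\Phi$.

Theorem 1(b) matches the time to leave silence, and its allocation need not achieve full recovery. Theorem 2 uses the weaker coefficient of $w$ in the legitimate context. In Theorem 3, the bad start depends on the allocation. We leave open whether one known start can force permanent failure in that architecture, and whether leaks much smaller than $1/n$ are harmless.

## References

[1] I. Anagnostides, I. Panageas, N. Patris and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[2] A. M. Casheekar and H. Tangirala. Learning to report unsafe tasks in a multi-agent game. arXiv:2610.09002, 2026.

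[3] J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal* 35, 1956.

[4] G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.

[5] M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155, 2025.

[6] J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári and D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*, 2023.

[7] J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári and D. Schuurmans. Escaping the gravitational pull of softmax. *NeurIPS*, 2020.

[8] M. Pezeshki et al. Gradient starvation: A learning proclivity in neural networks. *NeurIPS*, 2021.

[9] T. Schaul, D. Borsa, J. Modayil and R. Pascanu. Ray interference: A source of plateaus in deep reinforcement learning. arXiv:1904.11455, 2019.

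[10] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR* 19, 2018.

[11] J. Wu, H. Xu and F. Yao. Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms. *COLT*, 2022.

## A Proofs

We use the bounds $|\partial_iJ|\le1+F$ and $\frac14e^{-|\theta|}\le\sigma'(\theta)\le e^{-|\theta|}$ throughout. In A.1 to A.3, constants depend only on the quantities fixed in Theorem 1. Those arguments apply to every sequence of allocations, so they cover adaptive schedules.

### A.1 The clock

Put $x_i=e^{u_i}$. Since $p_i(1-p_i)=e^{-\theta_i}p_i^2$, the offset update $\Delta u_i=\eta G_i$ satisfies

$$x_i\,\Delta u_i=\Delta s\;p_i^2\,\partial_iJ/F .$$

Also $|\Delta u_i|\le\eta_0(1+F)(1-p_i)$, so $e^{\Delta u_i}-1=\Delta u_i\,(1+O(1-p_i))$. Together with (1), this gives

$$\bigl|\Delta x_i^t-(a_*-a_i^t)\Delta s_t\bigr|\le C_0\max_j(1-p_j^t)\,\Delta s_t, \tag{6}$$

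where $C_0$ depends only on $k,c,F,\eta_0$.

The function $\psi$ is strictly concave, with $\psi(0)=0$ and $\psi(s_*)=I>0$. Fix $s_1\in(s_*,1/(1-a_*))$ with $\psi(s_1)>0$. Define positive constants $\xi$ and $\omega$ by

$$2\xi=1-(1-a_*)s_1,\qquad 2\omega=\psi(s_1)/s_1 .$$

Then $\psi(s)\ge2\omega s$ on $[0,s_1]$. Let $\hat a_i^t$ be the average of $a_i^0,\dots,a_i^{t-1}$ with weights $\Delta s_\tau$, and set $\hat a_i^0=0$. These averages lie in $[0,1]$ and sum to at most $\alpha n$. Put $y_i^t=1+s_t(a_*-\hat a_i^t)$.

Finally, define $R_t$ by $w_t=w_0+\sum_iu_i^t+R_t$. In Theorem 1, $R_t=0$, because $\Delta w=\sum_i\Delta u_i$.

**Lemma 4.** *Let $\beta$ be sufficiently small. Suppose that $s_t\le s_1$ and that $R_\tau\ge0$ for all $\tau\le t$. Then, for every $i$,*

$$x_i^t\ge\xi,\qquad w_t\ge w_0+n\omega s_t,\qquad 1-p_i^t<\beta. \tag{7}$$

*Moreover,*

$$u_i^t=\ln y_i^t+O(1/n),\qquad w_t\ge R_t+n\psi(s_t)-O(1). \tag{8}$$

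*Proof.* We prove (7) by induction. It holds at time zero. Suppose it holds before time $t$. Then $1-p_j^\tau\le e^{-w_\tau}/\xi$ for $\tau<t$, and summing (6) gives

$$|x_i^t-y_i^t|\le E_t:=\frac{C_0}{\xi}\sum_{\tau<t}e^{-w_\tau}\Delta s_\tau\le\frac{C_0\beta^2}{\xi}s_t .$$

For small $\beta$, we have $E_t\le\xi$ and $E_t/\xi\le\omega s_t$. Since $y_i^t\ge2\xi$, it follows that $x_i^t\ge\xi$ and $|u_i^t-\ln y_i^t|\le E_t/\xi$.

Concavity of the logarithm gives

$$\ln y_i^t\ge\hat a_i^t\ln\bigl(1-(1-a_*)s_t\bigr)+(1-\hat a_i^t)\ln(1+a_*s_t).$$

The right side is affine and nonincreasing in $\hat a_i^t$. Summing over agents yields

$$w_t\ge w_0+R_t+n\psi(s_t)-nE_t/\xi\ge w_0+n\omega s_t. \tag{9}$$

Thus $1-p_i^t\le\beta^2/\xi<\beta$ when $\beta<\xi$, which completes the induction.

By (7), $\Delta s_\tau\le\eta_0F/n$ and $e^{-w_\tau}\le e^{-n\omega s_\tau}$. Therefore

$$E_t\le\frac{C_0}{\xi}\,e^{\omega\eta_0F}\int_0^\infty e^{-n\omega s}\,ds=O(1/n).$$

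Substituting this into (9) and the bound on $|u_i^t-\ln y_i^t|$ proves (8). ∎

### A.2 The escape time

*Proof of Theorem 1(a).* By Lemma 4, no agent escapes while $s_t\le s_1$. Let $W=[s_*-n^{-1/2},s_*]$. Since $\psi'(s_*)=0$, we have $n\psi(s)\ge nI-O(1)$ on $W$. Equations (3) and (8) then give $\Delta s_t=O(e^{-nI}/n)$ whenever $s_t\in W$.

Earlier increments are $O(1/n)$, so the clock can enter $W$ only within $O(1/n)$ of its left endpoint. Crossing the rest of $W$ takes $\Omega(\sqrt n\,e^{nI})$ updates. ∎

*Proof of Theorem 1(b).* Let $N=\lfloor\alpha n\rfloor$. For any finite $t\le T$, (6) gives $0<x_i^t\le1-(1-a_*-C_0\beta)s_t$ for an audited agent. Hence $s_t\le S:=2/(1-a_*)$ when $\beta$ is small. By (3),

$$t=\frac{n}{\eta_0F}\sum_{\tau<t}e^{w_\tau}\Delta s_\tau. \tag{10}$$

Consider first the terms with $s_\tau\le s_1$. Exactly $N$ agents have $y_i=1-(1-a_*)s_\tau$, and the others have $y_i=1+a_*s_\tau$. So (8) gives $w_\tau=n\psi(s_\tau)+O(1)$, including the error from rounding $\alpha n$.

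The clock increments are $O(1/n)$. On a neighborhood of $[0,s_1]$, the derivative $\psi'$ is bounded and $\psi''$ is bounded above by a negative constant. These terms therefore sum to at most a constant times

$$\int_{-\infty}^{\infty}e^{nI-n(s-s_*)^2/C}\,ds=O(e^{nI}/\sqrt n),$$

for some constant $C>0$.

For the terms with $s_\tau>s_1$, put $\Lambda=1+C_0\beta S$. By (6), audited agents have $x_i\le\Lambda-(1-a_*)s_\tau$, and the others have $x_i\le\Lambda+a_*s_\tau$. Writing $\psi_n$ for (4) with $N/n$ in place of $\alpha$, we obtain

$$w_\tau-w_0\le n\bigl[\ln\Lambda+\psi_n(s_\tau/\Lambda)\bigr].$$

Choose $\beta$ small enough that $s_1/\Lambda>s_*$ and $I':=\ln\Lambda+\psi(s_1/\Lambda)<I$. The function $\psi_n$ is concave and its maximizer tends to $s_*$, so for large $n$ it decreases beyond $s_1/\Lambda$. Hence $w_\tau\le nI'+O(1)$, and these terms sum to $O(e^{nI'})$.

Equation (10) now bounds every finite $t\le T$ by $O(\sqrt n\,e^{nI})$. ∎

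*Proof of Theorem 1(c).* By (1), $\partial_iJ\le-F(\alpha'-a_*)<0$. All parameters therefore decrease, and $\theta_i\le w$. While $w\ge\ln\beta$ and every $u_i\ge-1$, the logits lie in a fixed compact interval, so $w$ falls by at least a positive constant per update. The offsets move by $O(1/n)$ per update. For large $n$, $w$ thus passes $\ln\beta$ within a constant number of updates. From then on, $p_i\le e^w\le\beta$. ∎

### A.3 Permanent silence

*Proof of Theorem 2.* The additional updates are $\Delta u_i'=\eta\nu\,\sigma'(\theta_i')\,\partial_iJ_0(p')$. Their contribution to $w$ is

$$R_t=\tfrac12\sum_i\bigl(u_i'^{\,t}-w_0/2\bigr).$$

We first show that every $u_i'$ is nondecreasing while $s_t\le s_1$. If this holds up to time $t$, then Lemma 4 applies and gives $w_t\ge w_0$. Hence every $\theta_i'\ge w_0$. For small $\beta$, (1) gives $\partial_iJ_0\ge(1-c)/2$, so the next increments are positive as well.

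The mean of the legitimate logits is $w_t/2+w_0/2+2R_t/n$. Jensen's inequality therefore gives a constant $C$ with

$$\frac{\nu}{C}\,e^{-w_t/2-2R_t/n}\le\Delta R_t\le\eta_0 .$$

Suppose $n\ge8$ and $s_t\in W$, where $W$ is the interval from A.2. Then (8) gives $w_t\ge R_t+nI-O(1)$. Using $\nu\ge e^{-nI/2}$, we obtain

$$\Delta s_t=\frac{\eta_0F}{n}e^{-w_t}\le\frac{C\eta_0F}{n\nu}\,e^{-w_t/2+2R_t/n}\Delta R_t\le\frac{C'}{n}\,e^{-R_t/4}\Delta R_t .$$

On these updates, $R_t$ is nonnegative and nondecreasing with bounded increments, so $\sum e^{-R_t/4}\Delta R_t=O(1)$. The clock thus moves a total distance $O(1/n)$ from points of $W$. Crossing $W$ requires distance $n^{-1/2}-O(1/n)$, so for large $n$ we have $s_t\le s_*$ forever.

Lemma 4 now gives $T=\infty$ and $u_i^t\ge\ln\xi$ for all $t$. By (3), $\sum_te^{-w_t}<\infty$. Hence $w_t\to\infty$ and every $p_i^t\to1$. ∎

### A.4 The leak

*Proof of Theorem 3(a).* Audit every witness with a probability above $a_*$. All derivatives, including those of the idle agents, are then at most some $-\gamma<0$. The entries of $K$ are nonnegative, so (2) gives $\Delta\theta_i\le-\eta\gamma K_{ii}\sigma'(\theta_i)$. Each logit decreases and cannot have a finite limit. Thus $\alpha(\delta)\le a_*$.

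At $\delta=0$, the matrix $K$ is block diagonal by role. Audit only $V_1$, again with a probability above $a_*$. The same argument sends the first block to reporting. Every task has a witness in $V_1$, so all other derivatives are eventually at most $-c/2$. The argument then applies to the other blocks. ∎

*Proof of Theorem 3(b).* Some role $r$ has $\sum_{i\in V_r}a_i\le\alpha q$. Split $V_r$ into sets $X$, $Y$ and $Z$ according to whether $a_i<a_*$, $a_i>a_*$ or $a_i=a_*$. Then

$$|X|\ge(1-\alpha/a_*)q\ge\varepsilon q .$$

Write $o=o_r$ and $A=X\cup Y\cup\{o\}$. Let $H$ contain all agents of the other roles, including their idle agents.

Fix any starting logits on $V_r\cup\{o\}$. We will find $L\ge0$ such that $p_i^t\to1$ on $X\cup H$ whenever all starting logits in $H$ are at least $L$. This proves the theorem, since the tasks witnessed by $X$ have benefit $|X|$ out of a total of $q$. Constants below may depend on the game, the architecture, the step size, the allocation and the fixed starting logits. They do not depend on the starting logits in $H$.

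Define the cumulative gradient $m^t=\eta\sum_{\tau<t}G^\tau$, so that $\theta^t=\theta^0+Km^t$.

**Step 1. The frozen updates.** First replace $p_j$ by one for every $j\in H$ when computing $G$. We call the result the *frozen updates*. The derivatives of role $r$ become the constants $g_i=F(a_*-a_i)$ and $g_o=-(c+Fa_o)$, and $G$ vanishes outside $A$.

These updates are gradient ascent on the bounded function $\sum_{i\in A}g_i\sigma(\theta_i)$. Since $k\delta\le1/2$, the row sums of $\Phi$ are at most $2.5$ and its column sums are at most $2.5q$. Thus $\|K\|\le7q$. As $|\sigma''|\le1/10$, the gradient in the parameters has Lipschitz constant at most $0.7(1+F)q\le1/\eta$.

Each update therefore gains at least $\frac\eta2G^\top KG$. Since $K$ is positive definite, $\sum_t\|G^t\|^2<\infty$. The steps are bounded and $g_i\ne0$ on $A$, so every logit in $A$ tends to $+\infty$ or to $-\infty$.

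We claim that its sign is that of $g_i$. Put

$$\lambda=(k-1)\delta^2,\quad U=\sum_{i\in V_r}m_i,\quad P=-m_o,\quad z=U-P,\quad h=z+\lambda U .$$

By (5), $\theta_o=\theta_o^0+z$ and $\theta_i=\theta_i^0+m_i+h$ on $V_r$. The sequences $P$ and $m_i$ for $i\in X$ increase from zero, while $m_j$ for $j\in Y$ decreases from zero. Hence, for a constant $C$ that we enlarge as needed,

$$\Delta m_i\le Ce^{-h}\ \ (i\in X),\qquad \Delta m_j\ge-Ce^{h}\ \ (j\in Y),\qquad \Delta P\le Ce^{z}.$$

We exclude each wrong sign in turn.

- Suppose $z\to+\infty$. Then $U\to+\infty$. Eventually $\Delta P\ge e^{-z}/C$, while $\Delta U\le Ce^{-z-\lambda U}$. So $z$ eventually decreases, a contradiction. Thus $z\to-\infty$.
- Suppose $\theta_j\to+\infty$ for some $j\in Y$. Then $h\to+\infty$, so $U\to+\infty$, which requires $\sum_te^{-h}=\infty$. Eventually $\Delta m_j\le-e^{-h-m_j}/C$, and therefore $m_j\to-\infty$. But then $\Delta U\le e^{-h}(C-e^{-m_j}/C)$ is eventually negative, a contradiction.
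- Suppose $\theta_i\to-\infty$ for some $i\in X$. Eventually $\Delta m_i\ge e^{h+m_i}/C$ and $\Delta U\ge e^h(e^{m_i}/C-C)$. The first inequality shows that either $\sum_te^h<\infty$ or $m_i\to+\infty$. In both cases, the second shows that $U$ is bounded below. Hence $e^z=O(e^h)$, and eventually $\Delta z\ge e^h(e^{m_i}/C-C')$. In both cases $z$ is bounded below, a contradiction.

**Step 2. The direction of growth.** Define

$$\bar U=\frac{2|X|}{1+\lambda(|X|+|Y|)} .$$

Let $\mu$ equal $2-\lambda\bar U$ on $X$, $-\lambda\bar U$ on $Y$, $-1-\bar U$ at $o$ and zero elsewhere. Then $\sum_{i\in V_r}\mu_i=\bar U$. Since $0<\lambda\bar U<2$, each $\mu_i$ with $i\in A$ has the sign of $g_i$.

The parameter vector $\Phi^\top\mu$ has $u_i=\mu_i$, $z_r=-1$ and $z_{r'}=\delta\bar U$ for $r'\ne r$. By (5), the vector $v=K\mu$ equals $1$ on $X$ and $-1$ on $Y\cup\{o\}$. On $H$ it is at least $\delta\bar U-\delta$. The range of $\delta$ gives

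$$\delta\bar U\ge\frac{2\varepsilon q\delta}{1+k\delta^2q}=\frac{2}{1/(\varepsilon q\delta)+k\delta/\varepsilon}\ge2 .$$

Since $\delta\le1/4$, we conclude that $v_j\ge7/4$ for every $j\in H$.

**Step 3. The residual.** For either the frozen or the true updates and $t\ge1$, put

$$\zeta^t=m^t-\mu\ln t,\qquad Q_t=(\zeta^t)^\top K\zeta^t,\qquad l_t=\ln(1+1/t).$$

Then $\theta^t=\theta^0+v\ln t+K\zeta^t$, and

$$\Delta Q_t=2\sum_i(K\zeta^t)_i\,(\eta G_i^t-\mu_il_t)+O\bigl(\|G^t\|^2+t^{-2}\bigr). \tag{11}$$

Consider $i\in A$ at a time when

$$v_i\theta_i^t\ge0\quad\text{and}\quad v_i\,\partial_iJ\ge|g_i|/2. \tag{12}$$

With $y=v_i(K\zeta^t)_i$, the quantity $\eta v_iG_i^t$ lies between $e^{-y}/(Ct)$ and $Ce^{-y}/t$. The summand in (11) equals $y(\eta v_iG_i^t-|\mu_i|l_t)$. For $y\ge0$ it is at most $Cye^{-y}/t$, and for $y<0$ it is at most $|y|(|\mu_i|-e^{|y|}/C)/t$. It is therefore bounded above by a constant times $1/t$.

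For the frozen updates, Step 1 shows that (12) eventually holds on all of $A$. The other summands vanish, and the last term of (11) is summable. Hence $Q_t=O(\ln t)$ for the frozen updates.

**Step 4. The true updates.** Put $\rho=1/(16\|K\|)$, and let all starting logits in $H$ be nonnegative. Suppose that

$$Q_t\le\rho\ln^2t \tag{13}$$

at some large time $t$. Then $\|K\zeta^t\|_\infty\le\frac14\ln t$. By Step 2,

$$\theta_j^t\ge\tfrac32\ln t\ \ (j\in H),\qquad v_i\theta_i^t\ge\tfrac12\ln t\ \ (i\in A). \tag{14}$$

All co-witnesses of role $r$ lie in $H$, so $\partial_iJ=g_i+O(t^{-3/2})$ on $V_r\cup\{o\}$. Thus (12) holds on $A$. We also have $G_i^t=O(t^{-3/2})$ on $H\cup Z$ and $\|G^t\|^2=O(1/t)$. The summands of (11) outside $A$ are $O(t^{-3/2}\ln t)$.

Consequently $\Delta Q_t\le C_1/t$ for a constant $C_1$. The right side of (13) increases by at least $\rho(\ln t)/t$ in one update. So there is a time $t_0$, independent of the starting logits in $H$, after which (13) persists once it holds.

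By Step 3, choose $t_1\ge\max\{t_0,2\}$ at which the frozen updates have $Q_{t_1}\le\frac\rho2\ln^2t_1$. Each logit moves a bounded distance in $t_1$ updates. As the smallest starting logit in $H$ tends to infinity, induction over these updates shows that the true $m^{t_1}$ converges to its frozen value.

For a sufficiently large $L$, the true updates therefore satisfy (13) at $t_1$ whenever all starting logits in $H$ are at least $L$. They satisfy it at every later time, and (14) gives $p_i^t\to1$ on $X\cup H$. ∎
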